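# Selecting Features for Kernel Clustering via Surrogate Maps: The Price Is Exactly Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is easier to interpret when it depends on few input features. For $k$-means, $O(k/\varepsilon^2)$ features are known to suffice for a $(1+\varepsilon)$-approximation. No comparable guarantee has been available for kernel $k$-means, where the kernel couples all features. In this work, we determine the price of feature selection for kernel clustering. For the Gaussian and Laplace kernels, every clustering can be replaced by one that depends on $O(k)$ features and costs at most twice as much. Both bounds are optimal: with $m$ features and $n$ points, the worst-case price is $2-\Theta(\sqrt{m/n})$ once $m$ exceeds a constant multiple of $k$. The threshold two persists for all nonnegative normalized product kernels, whereas additive kernels have price $1+\Theta(\sqrt{k/m})$. Our algorithms build on the surrogate features that were introduced to explain kernel clustering by decision trees.

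## 1 Introduction

High-dimensional data often contain far more features than a practitioner can inspect or afford to measure. Random projections reduce the dimension while preserving clustering costs (Makarychev et al., 2019), but every new coordinate mixes all the old ones. Feature selection keeps a few of the original measurements instead, so the reduced data retain their meaning.

For $k$-means, feature selection has strong worst-case guarantees. Boutsidis et al. (2015) obtain a $(3+\varepsilon)$-approximation from $O(k\log k/\varepsilon^2)$ features. Cohen et al. (2015) improve this to $1+\varepsilon$ with $O(k/\varepsilon^2)$ features. Neither bound depends on the number of points $n$ or the dimension $d$.

These methods select columns of the data matrix. For kernel $k$-means (Dhillon et al., 2004), the columns are coordinates of a feature space, and one column may depend on every input feature. Feature selection methods for kernel $k$-means do exist (Maldonado et al., 2015; Guan & Terada, 2023), but to our knowledge none has a worst-case approximation guarantee. The best bound we know comes from decision trees. Fleissner et al. (2024) approximate a Gaussian kernel clustering within a factor $O(dk^2)$ by a tree with $k$ leaves, and such a tree reads at most $k-1$ features. This leaves open whether a number of features depending only on $k$ can give a constant factor, and what that factor is. Appendix A discusses further related work.

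**Table 1:** Overview of the results for $k\ge2$. The first two rows assume $m\ge Ck$ for an absolute constant $C$.

| Kernel | Features | Worst price of feature selection |
|---|---|---|
| Additive | $m$ | $1+\Theta(\sqrt{k/m})$ (Theorem 1) |
| Gaussian, Laplace, other infinitely divisible products | $m\le n$ | $2-\Theta(\sqrt{m/n})$ (Theorems 2 and 3) |
| All bounded product kernels | $O(k\varepsilon^{-4}\log\frac1\varepsilon)$ | between $2$ and $2+\varepsilon$ (Theorems 2 and 4) |
| All bounded product kernels | fewer than $k-1$ | unbounded (Theorem 2) |

**Our contributions.** In Section 3, we show that additive kernels behave like $k$-means, and prove that the $O(k/\varepsilon^2)$ bound of Cohen et al. is optimal. Product kernels behave differently: any constant factor below two requires $\Omega(n)$ features. In Section 4, we attain the factor two with $O(k)$ features. We take from Fleissner et al. the idea of running a linear algorithm on *surrogate features*, each depending on one input coordinate. Their analysis compares the surrogate cost with the true cost and loses a factor $d$. We use the surrogate features only to impute missing information, and assign points in the true feature space. In Section 5, we show that a constant factor is also attainable by running kernel $k$-means directly on $O(k)$ reweighted features.

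## 2 Background and preliminaries

Let $X\subset\mathbb R^d$ consist of $n$ points, with repetitions allowed. We write $x_i$ for the $i$-th coordinate of $x$. Running times count real arithmetic operations.

**Kernel $k$-means.** A kernel $K$ has a feature map $\psi$ into a Hilbert space $\mathcal H$, with $K(x,x')=\langle\psi(x),\psi(x')\rangle$. The cost of a cluster $C$ is

$$
\mathrm{cost}(C)=\min_{c\in\mathcal H}\sum_{x\in C}\|\psi(x)-c\|^2=\frac1{2|C|}\sum_{x,x'\in C}\|\psi(x)-\psi(x')\|^2 .
$$

A *clustering* is a partition of $X$ into at most $k$ clusters, and its cost is the sum of their costs. The optimum is $\mathrm{cost}_{opt}(X)$. Our algorithms receive a reference clustering $C_1,\dots,C_k$, with means $c_l\in\mathcal H$ and total cost $Z$.

**Additive and product kernels.** Let $K_1,\dots,K_d$ be univariate kernels. Their sum is an *additive kernel*. Their product is a *bounded product kernel* if $0\le K_i\le1$ and $K_i(z,z)=1$. In that case,

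$$
\mathrm{cost}(C_l)=\frac1{|C_l|}\sum_{x,x'\in C_l}\big(1-K(x,x')\big)=|C_l|\big(1-\|c_l\|^2\big). \tag{1}
$$

The *medoid* of $C_l$ is a point $a\in C_l$ minimizing $\sum_{x\in C_l}(1-K(x,a))$. Write $a(x)$ for the medoid of the reference cluster of $x$. Averaging in (1) gives

$$
\sum_{x\in X}\big(1-K(x,a(x))\big)\le Z. \tag{2}
$$

**Feature selection.** We measure the loss from discarding features in analogy with the price of explainability (Moshkovitz et al., 2020).

**Definition 1. (The price of feature selection)** A clustering is *$m$-sparse* if there is a set $J$ of at most $m$ coordinates such that points agreeing on $J$ lie in the same cluster. The *price of feature selection* $p_m(X)$ is the least cost of an $m$-sparse clustering divided by $\mathrm{cost}_{opt}(X)$, where $0/0=1$.

The definition allows any function of the selected features, so our lower bounds apply to every method. Our upper bounds use explicit nearest-center rules.

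## 3 Feature selection via interpretable feature maps

Following Fleissner et al. (2024), call a map $\phi:X\to\mathbb R^D$ *interpretable* if each of its coordinates depends on a single input coordinate. Selecting $m$ coordinates of $\phi$ then selects at most $m$ input features. Additive kernels have interpretable feature maps, so they inherit the guarantee for $k$-means. We show that it cannot be improved.

**Theorem 1. (Price of feature selection for additive kernels)** *There is an absolute constant $C$ such that $p_m(X)\le1+C\sqrt{k/m}$ for every additive kernel, every $X$ and every $m\ge Ck$. Conversely, suppose that all $K_i$ equal one non-constant kernel. For all $m\ge k\ge2$, there is a dataset, in some dimension, with $p_m(X)\ge1+\frac1{30}\sqrt{k/m}$.*

The proof is in Appendix B.1. The linear kernel is additive, so ordinary $k$-means needs $\Omega(k/\varepsilon^2)$ features for a $(1+\varepsilon)$-approximation.

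The Gaussian kernel has no interpretable feature map in general (Fleissner et al., 2024, Theorem 1). This blocks the argument above, and its conclusion fails as well.

**Theorem 2. (Product kernels cannot beat the factor two)** *Consider a bounded product kernel whose factors all equal one non-constant kernel, and let $k\ge2$. For all $1\le m\le n$, there is a dataset of $n$ points, in some dimension, with*

$$p_m(X)\ge2-8\sqrt{m/n}.$$

*If $m<k-1$, there is a dataset with $p_m(X)=\infty$.*

The proof, in Appendix B.2, uses one tight cluster and many outliers, each visible only in its own coordinates. An outlier costs about one in a cluster of outliers. It costs about two when it is mistaken for a member of the tight cluster.

## 4 Kernel feature selection by imputation

We now match Theorem 2, beginning with a class that contains the Gaussian and Laplace kernels.

**Surrogate features.** We need an interpretable map that determines the kernel. It does not have to be a feature map for it.

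**Definition 2. (Infinitely divisible product kernels and their surrogate features)** A bounded product kernel is *infinitely divisible* if $K_i(z,z')=\exp(-\|\phi_i(z)-\phi_i(z')\|^2)$ for maps $\phi_i$ into Hilbert spaces. Its *surrogate feature map* is $\phi(x)=(\phi_i(x_i))_{i=1}^d$.

On a finite dataset, each $\phi_i$ can be computed in finite dimension from the values of $-\ln K_i$, and $\phi$ is interpretable. The class contains $\exp(-\gamma\sum_i|x_i-x_i'|^\alpha)$ for $0<\alpha\le2$ (Schoenberg, 1938).

For the Gaussian kernel, $\phi(x)=\sqrt\gamma\,x$. For the Laplace kernel, the coordinates of $\phi_i$ are $\sqrt{\gamma(z_{j+1}-z_j)}\,\mathbf 1[x_i>z_j]$, where $z_1<z_2<\cdots$ are the observed values of feature $i$. Fleissner et al. use such thresholds for the histogram intersection kernel.

**Imputation.** A few surrogate features predict the projection of the data onto a low-dimensional subspace. The following lemma combines known column selection techniques (Appendix C).

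**Lemma 1. (Imputing a projection)** *Let $\phi:X\to\mathbb R^D$, let $\lambda_x\ge0$ be weights, and let $0<\delta\le1$. Let $V\subseteq\mathbb R^D$ be an affine subspace of dimension at most $N$, where $N\ge1$, and let $y(x)$ be the projection of $\phi(x)$ onto $V$. In deterministic polynomial time, one can find at most $5N/\delta$ coordinates of $\phi$ and an affine function $\hat y(x)\in V$ of these coordinates such that*

$$
\sum_x\lambda_x\|\hat y(x)-y(x)\|^2\le\delta\sum_x\lambda_x\|\phi(x)-y(x)\|^2 .
$$

Algorithm 1 takes $V$ to be the affine hull of a few data points, called *landmarks*. It then treats every point as if it were located at $\hat y(x)$. Here $\psi$ denotes the feature map of the Gaussian kernel on $\mathbb R^D$. The constants $\eta,r,\delta$, the choice of landmarks and the weights are specified in Appendix D.

> **Algorithm 1: Kernel feature selection by imputation**
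>
> **Input:** Data $X$ with surrogate features $\phi$, reference clusters $C_1,\dots,C_k$, budget $m$.
> **Output:** An $m$-sparse clustering.
>
> 1. Call $C_l$ *compact* if $\|c_l\|^2\ge\eta$, and *diffuse* otherwise. If all clusters are diffuse, return a single cluster.
> 2. In each compact cluster, choose $r$ landmarks whose mean $\tilde c_l$ in $\mathcal H$ approximates $c_l$.
> 3. In each diffuse cluster, set $\tilde c_l=0$ and choose $r$ landmarks by greedy covering. Add up to $\lfloor\delta m/10\rfloor$ points of the diffuse clusters as landmarks.
> 4. Apply Lemma 1 to the affine hull $V$ of all landmarks.
> 5. Assign $x$ to the first $l$ minimizing $\|\psi(\hat y(x))-\tilde c_l\|$.

**Theorem 3. (Price of feature selection for infinitely divisible product kernels)** *There are absolute constants $C,c>0$ with the following property. Let $K$ be an infinitely divisible product kernel and let $Ck\le m\le n$. Given any reference clustering of cost $Z$, Algorithm 1 runs in deterministic polynomial time and returns an $m$-sparse clustering of cost at most*

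$$\big(2-c\sqrt{m/n}\big)\,Z .$$

If $m>n$, all distinct points can be told apart and the price is one. Theorems 2 and 3 therefore give, for the Gaussian and Laplace kernels,

$$\sup_X p_m(X)=2\qquad\text{for all }k\ge2\text{ and all }m\ge Ck .$$

For these two kernels and $m=O(k)$, the rule has $O(k^2)$ real parameters, regardless of $n$ and $d$. For the Laplace kernel, it reads only $O(k)$ threshold tests.

The proof is in Appendix D. Compact clusters lose a factor strictly below two, which leaves room for the imputation error. Diffuse clusters have almost no such room, and they are the main difficulty. They cost less than one per point only because some of their points are similar. We show that such points are either recognized by the rule or similar to the center they are wrongly assigned to.

**Remark 1. (Explicit constants)** The constant $C$ in Theorem 3 is far too large for practical use, and we have not optimized it. A simpler rule uses at most $5k/\delta$ features and has cost at most $2(1+2\sqrt\delta)^2Z$, for any $0<\delta\le1$ (Appendix F).

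**Extension to all bounded product kernels.** In general, $-\ln K_i$ is not a squared Hilbert distance, and it may be infinite. We then use the surrogate features of Fleissner et al. themselves, the concatenated feature maps of the $K_i$. The resulting error in $-\ln K$ is nearly the same for all relevant centers, except on a few coordinates that we select explicitly.

**Theorem 4. (Price of feature selection for bounded product kernels)** *Let $K$ be a bounded product kernel and let $0<\varepsilon\le1/10$. Given a reference clustering of cost $Z$, one can find in deterministic polynomial time a clustering of cost at most $(2+20\varepsilon)Z$ that depends on at most $81k\varepsilon^{-4}\ln(1/\varepsilon)$ features.*

We prove this in Appendix E.

## 5 Clustering on the selected features

One may prefer to discard the reference clustering after selection and run kernel $k$-means again. For an infinitely divisible product kernel and weights $w_i\ge0$, the kernel $K_w=\prod_iK_i^{w_i}$ depends only on the features with $w_i>0$. For the Gaussian and Laplace kernels, it simply rescales these features. Write $\mathrm{cost}_w$ for its clustering cost.

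**Theorem 5. (Reweighted features preserve all partitions up to constants)** *Let $K$ be an infinitely divisible product kernel. Given a reference clustering of cost $Z$, one can find in deterministic polynomial time weights $w$ with $O(k)$ nonzero entries such that every partition $\mathcal P$ of $X$ satisfies*

$$
\mathrm{cost}(\mathcal P)\le2\,\mathrm{cost}_w(\mathcal P)+24Z,\qquad \mathrm{cost}_w(\mathcal P)\le4\,\mathrm{cost}(\mathcal P)+32Z .
$$

*In particular, every $\alpha$-approximate clustering for $K_w$ has cost at most $96\alpha Z$ for $K$.*

The proof is in Appendix F. With a constant-factor reference clustering, this gives an $O(\alpha)$-approximation.

## 6 Conclusion and Discussion

We have determined how much kernel $k$-means loses when it may depend on few features. For additive kernels, which have interpretable feature maps, the price tends to one as features are added. For product kernels it stops at two, and surrogate features attain this value.

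**On the remaining gaps.** We do not know whether $O(k)$ features give exactly the factor two for product kernels that are not infinitely divisible. The best constant for the procedure of Section 5 is also open, and Theorem 2 shows that it is at least two. Our results are theoretical, and we have not evaluated the algorithms empirically.

## References

- C. Boutsidis, P. Drineas, M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.
- C. Boutsidis, M. Magdon-Ismail. Deterministic feature selection for k-means clustering. *IEEE Trans. Inf. Theory*, 2013.
- C. Boutsidis, A. Zouzias, M. W. Mahoney, P. Drineas. Randomized dimensionality reduction for k-means clustering. *IEEE Trans. Inf. Theory*, 2015.
- M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015. arXiv:1410.6801.
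- M. K. de Carli Silva, N. J. A. Harvey, C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- I. S. Dhillon, Y. Guan, B. Kulis. Kernel k-means: spectral clustering and normalized cuts. *KDD*, 2004.
- M. Fleissner, L. C. Vankadara, D. Ghoshdastidar. Explaining kernel clustering via decision trees. *ICLR*, 2024. arXiv:2402.09881.
- M. Fleissner, M. Zarvandi, D. Ghoshdastidar. Explainable clustering of mixture models. *UAI*, 2026. arXiv:2411.01576.
- B. Gamlath, X. Jia, A. Polak, O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. *NeurIPS*, 2021.
- X. Guan, Y. Terada. Sparse kernel k-means for high-dimensional data. *Pattern Recognition*, 2023.
- V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
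- M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.
- K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*, 2019.
- S. Maldonado, E. Carrizosa, R. Weber. Kernel penalized k-means: a feature selection method based on kernel k-means. *Information Sciences*, 2015.
- M. Moshkovitz, S. Dasgupta, C. Rashtchian, N. Frost. Explainable k-means and k-medians clustering. *ICML*, 2020.
- G. Schechtman. Dimension reduction in $L_p$, $0<p<2$. arXiv:1110.2148, 2011.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
- C. Sohler, D. P. Woodruff. Strong coresets for k-median and subspace approximation: goodbye dimension. *FOCS*, 2018.

## A Related work on feature selection and explainable clustering

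Boutsidis & Magdon-Ismail (2013) study feature selection for $k$-means with a given reference partition, which is also our setting. Threshold trees with $k$ leaves (Moshkovitz et al., 2020) select features implicitly, but they can lose a factor $\Omega(k)$ already for $k$-means (Gamlath et al., 2021). Fleissner et al. (2026) obtain better tree guarantees for kernels under assumptions on the data distribution. Our bounds need no such assumptions, though our rules are more complex than trees.

Several of our tools come from elsewhere. Approximating a mean by a small sample, and hence the factor two for medoids, is classical (Inaba et al., 1994). Lemma 1 follows the adaptive sampling scheme of Deshpande et al. (2006) and Boutsidis et al. (2014). Sohler & Woodruff (2018) represent a point by its projection onto a subspace together with its distance from it. In our problem, that distance is exactly what the selected features cannot reveal. Schechtman (2011) combines coordinatewise Hilbert embeddings with spectral sparsification, as we do in Theorem 5.

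## B Proofs from Section 3

### B.1 Proof of Theorem 1

**Upper bound.** We use Theorem 15 of Cohen et al. (2015). For every matrix $A$ and $0<\varepsilon<1$, there are a matrix $\tilde A$ of $O(k/\varepsilon^2)$ reweighted columns of $A$ and a number $\beta\ge0$ such that

$$
(1-\varepsilon)\|A-\Pi A\|_F^2\le\|\tilde A-\Pi\tilde A\|_F^2+\beta\le(1+\varepsilon)\|A-\Pi A\|_F^2
$$

for all orthogonal projections $\Pi$ of rank $k$. Padding $A$ with $k$ zero rows covers smaller ranks.

Factor the Gram matrix of each $K_i$ on the observed values of feature $i$, and concatenate the factors. This gives an interpretable feature map for $K$. Let $A$ have the resulting feature vectors as rows. The cost of a clustering is $\|A-\Pi A\|_F^2$, where $\Pi$ averages within clusters.

Reassign each row of $\tilde A$ to the nearest mean of a reference cluster, computed in $\tilde A$, breaking ties by index. The new clustering is $O(k/\varepsilon^2)$-sparse, and its cost in $\tilde A$ has not increased. Its true cost is therefore at most $\frac{1+\varepsilon}{1-\varepsilon}Z$. Take an optimal reference clustering and $\varepsilon=\Theta(\sqrt{k/m})$.

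**Lower bound.** Choose two values with different images in the univariate feature space and name them $0$ and $1$. On binary data, the kernel cost is a fixed multiple of the ordinary $k$-means cost, so we work with the latter.

Let $g=\lfloor k/2\rfloor\ge k/3$ and $q=\lceil16m/g\rceil\le49m/k$. Build $g$ gadgets, each with its own $q$ *data* coordinates and $q$ *tag* coordinates. The points of a gadget equal one on its tags and zero on all coordinates of other gadgets. Each gadget contains:

- one *light* point for every data pattern in $\{0,1\}^q$;
- $M$ copies of each of two *heavy* points, with data patterns $(0,\dots,0)$ and $(1,\dots,1)$.

If $k$ is odd, add $M$ copies of the origin as a further heavy point. There are now $k$ distinct heavy points.

A light point has squared distances $q/2\pm\sum_{i\le q}(x_i-\frac12)$ from its own two heavy points, and at least $q$ from all others. For independent uniform bits, put $\mu_j=\mathbb E|\sum_{i\le j}(x_i-\frac12)|$. Cauchy–Schwarz gives $\mu_j\le\sqrt j/2$. The inequality $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ gives $\mu_q\ge\sqrt q/4$. Using the heavy points as centers, the optimum is at most $q/2-\sqrt q/4$ per light point.

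A sparse clustering keeps copies of a point together. Let $M\to\infty$. If two heavy points share a cluster, the cost tends to infinity. Otherwise the $k$ means tend to the heavy points, uniformly over the finitely many assignments of light points.

Suppose that $j$ data coordinates of a gadget are selected. Conditioning on their values shows that its light points have limiting average cost at least $q/2-\mu_j$. By concavity of the square root, the average of $\mu_j$ over gadgets is at most $\frac12\sqrt{m/g}\le\sqrt q/8$. Hence

$$
\liminf_{M\to\infty}p_m(X)\ge\frac{q/2-\sqrt q/8}{q/2-\sqrt q/4}\ge1+\frac1{4\sqrt q}\ge1+\frac1{28}\sqrt{k/m}.
$$

A sufficiently large $M$ proves the claim. ∎

### B.2 Proof of Theorem 2

Choose values $z_0,z_1$ with $K_i(z_0,z_1)=\beta<1$. Take $u$ disjoint blocks of $q$ coordinates. The dataset consists of $n-u$ copies of the base point $(z_0,\dots,z_0)$ and $u$ outliers. Outlier $j$ equals $z_1$ on block $j$ and $z_0$ elsewhere. Separating the base points from the outliers shows that $\mathrm{cost}_{opt}(X)\le u$, by (1).

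For any $m$ coordinates, at least $u-m$ outliers agree with the base point on all of them. By (1), every $m$-sparse clustering therefore costs at least

$$\tfrac2n(n-u)(u-m)(1-\beta^q).$$

Put $\xi=\sqrt{m/n}$. The first claim is trivial if $\xi>1/4$. Otherwise take $u=\lceil\sqrt{mn}\rceil\le2\xi n$, and take $q$ with $\beta^q\le\xi$. Then

$$p_m(X)\ge2(1-2\xi)(1-\xi)^2\ge2-8\xi .$$

For the second claim, take $n=k$ and $u=k-1$, as in Moshkovitz et al. (2020). The optimum is zero, while every $m$-sparse clustering with $m<u$ has positive cost. ∎

## C Proof of Lemma 1

We use the theorem of Guruswami & Sinop (2012). For a matrix $A$ and integers $r\ge N$, one can find in deterministic polynomial time at most $r$ columns such that the projection $\Pi$ onto their span satisfies

$$\|A-\Pi A\|_F^2\le\frac{r+1}{r+1-N}\,\|A-A_N\|_F^2 ,$$

where $A_N$ is a best approximation of rank at most $N$.

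Translate so that $0\in V$, and let $P$ be the orthogonal projection matrix onto $V$. Let $A$ have rows $\sqrt{\lambda_x}\,\phi(x)$. Apply the theorem with $r=2N$ and put $E=A-\Pi A$. Since $AP$ has rank at most $N$, we get $\|E\|_F^2\le2\|A-AP\|_F^2$.

If $E=0$, put $Y=0$. Otherwise, draw an index $j$ with probability $\pi_j=\|E_{\cdot j}\|^2/\|E\|_F^2$. The random matrix $E_{\cdot j}P_{j\cdot}/\pi_j$ has mean $EP$. Its expected squared Frobenius norm is at most $\|E\|_F^2\|P\|_F^2\le N\|E\|_F^2$. The average $Y$ of $\lceil2N/\delta\rceil$ independent copies therefore satisfies

$$\mathbb E\|Y-EP\|_F^2\le\delta\|A-AP\|_F^2 .$$

The method of conditional expectations finds indices that attain this bound.

Let $J$ contain the columns from both stages, so that $|J|\le2N+\lceil2N/\delta\rceil\le5N/\delta$. The matrix $\Pi AP+Y$ has columns in the span of $A_{\cdot J}$ and rows in $V$. It thus equals $A_{\cdot J}W$ for some $W$ with $W=WP$. Finally, $A_{\cdot J}W-AP=Y-EP$, so $\hat y(x)=\phi(x)_JW$ has the required error. Undoing the translation makes $\hat y$ affine. ∎

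## D Proof of Theorem 3

Since $\phi$ is interpretable, it suffices to select $m$ of its coordinates. We therefore identify $x$ with $\phi(x)\in\mathbb R^D$. Then $K(x,x')=e^{-\|x-x'\|^2}$, and $\psi$ is defined on all of $\mathbb R^D$. Fix

$$
g_0=e^{-163},\qquad\eta=(g_0/32)^2,\qquad r=\lceil64/\eta\rceil,\qquad\delta=\eta/768,\qquad C=10r/\delta .
$$

Put $s=\lfloor\delta m/10\rfloor$. Then $kr\le s\le n$ and $s\ge\delta m/20$.

Let $X_1$ and $X_0$ be the unions of the compact and the diffuse clusters. Let $Z_1$ and $Z_0$ be their reference costs, and put $n_0=|X_0|$. If $X_1$ is empty, a single cluster costs at most $n\le Z/(1-\eta)\le\frac32Z$, which suffices. From now on, assume that $X_1\neq\emptyset$.

### D.1 Landmarks

Consider a compact cluster $C_l$. The mean of $r$ independent uniform samples from $\psi(C_l)$ has expected squared distance $\mathrm{cost}(C_l)/(r|C_l|)$ from $c_l$. By conditional expectations, choose $r$ landmarks, with repetitions, whose mean $\tilde c_l$ is at least this close. Then $\|\tilde c_l\|\ge\sqrt\eta-1/\sqrt r$, and so

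$$
\|\tilde c_l\|^2\ge\frac\eta4,\qquad\sum_{x\in C_l}\|\psi(x)-\tilde c_l\|^2\le\Big(1+\frac\eta{64}\Big)\mathrm{cost}(C_l). \tag{3}
$$

Let $B$ be the set of landmarks of all compact clusters, and put $R(x)=\min_{b\in B}\|x-b\|^2$. Say that $x'$ *covers* $x$ if

$$R(x')\ge R(x)\qquad\text{and}\qquad\|x-x'\|^2\le\tfrac54R(x).$$

Every point covers itself. In each diffuse cluster, choose $r$ landmarks greedily, each time taking a point of the cluster that covers the most points of the cluster not yet covered. Finally, make any $\min(s,n_0)$ points of $X_0$ landmarks.

The affine hull $V$ of all landmarks has dimension at most $kr+s\le2s$. Lemma 1 therefore selects at most $10s/\delta\le m$ coordinates. Its weights are defined in Lemmas 2 and 3 below, and they do not depend on $\hat y$.

For a point $x$, let $y$ be its projection onto $V$, and let $\hat c$ be the center $\tilde c_l$ chosen in Step 5. Write

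$$
\rho=\|x-y\|^2,\qquad t=e^{-\rho},\qquad\Delta=\|\hat y-y\|,\qquad f(x)=\|\psi(x)-\hat c\|^2 .
$$

Note that $\rho\le R(x)$, that $\|\hat c\|\le1$, and that $\langle\psi(x),\hat c\rangle\ge0$. In particular, $f(x)\le2$.

### D.2 Compact clusters

**Lemma 2.** *For $x$ in a compact cluster $C_l$, put $f^\circ(x)=\|\psi(x)-\tilde c_l\|^2$ and $\lambda_x=24t$. Then*

$$f(x)\le(2-\eta/4)f^\circ(x)+\lambda_x\Delta^2,\qquad\lambda_x\rho\le24f^\circ(x).$$

*Proof.* For $b\in V$, Pythagoras' theorem gives $K(x,b)=tK(y,b)$. Every $v$ in the span of $\psi(V)$ therefore satisfies

$$
\|\psi(x)-v\|^2=t\,\|\psi(y)-v\|^2+(1-t)\big(1+\|v\|^2\big). \tag{4}
$$

We have $\|\psi(y)-\psi(\hat y)\|^2=2-2e^{-\Delta^2}\le2\Delta^2$. Since $\hat c$ is the center nearest to $\psi(\hat y)$, the triangle inequality yields

$$\|\psi(y)-\hat c\|\le\|\psi(y)-\tilde c_l\|+\sqrt8\,\Delta .$$

Apply (4) with $v=\hat c$, and use $(a+b)^2\le\frac32a^2+3b^2$. This gives

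$$f(x)\le\tfrac32\,t\,\|\psi(y)-\tilde c_l\|^2+2(1-t)+24t\Delta^2 .$$

Now compare with (4) for $v=\tilde c_l$. By (3), both $\frac32$ and $2/(1+\|\tilde c_l\|^2)$ are at most $2-\eta/4$, which proves the first claim. The second follows from $\rho e^{-\rho}\le1-t\le f^\circ(x)$. ∎

### D.3 Diffuse clusters

Call $x\in X_0$ *safe* if some landmark covers it or if $R(x)\le144$. Define its *saving* by

$$
g(x)=\begin{cases}g_0&\text{if $x$ is safe,}\\ \exp\!\big(-10-\tfrac{17}{16}R(x)\big)&\text{otherwise.}\end{cases}
$$

**Lemma 3.** *For $x\in X_0$, put $\lambda_x=32g(x)/(1+R(x))$. Then*

$$f(x)\le2-g(x)+\lambda_x\Delta^2,\qquad\lambda_x\rho\le32g(x).$$

*Proof.* Write $R=R(x)$. The second claim follows from $\rho\le R$. The first is immediate if $\Delta^2>(1+R)/32$, because $f(x)\le2$. So assume that $\Delta^2\le(1+R)/32$. We have

$$2-f(x)=1-\|\hat c\|^2+2\langle\psi(x),\hat c\rangle .$$

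If $\|\hat c\|^2\le\frac12$, this is at least $\frac12\ge g(x)$.

Otherwise, $\hat c$ is the mean of $\psi(b)$ over $r$ landmarks $b\in B$. The zero center is available in Step 5, since $X_0\ne\emptyset$. Hence $\|\psi(\hat y)-\hat c\|^2\le1$, which gives $\langle\psi(\hat y),\hat c\rangle\ge\frac12\|\hat c\|^2>\frac14$. As $\frac15+e^{-4}<\frac14$, at least a fifth of these landmarks satisfy $\|\hat y-b\|\le2$. For each of them,

$$
R\le\|x-b\|^2=\rho+\|y-b\|^2\le\rho+(2+\Delta)^2\le\rho+9+\frac R{16}. \tag{5}
$$

Using $\rho\le R$, we obtain

$$
2-f(x)\ge\tfrac25\exp\!\big(-9-\tfrac{17}{16}R\big)\ge\exp\!\big(-10-\tfrac{17}{16}R\big).
$$

This settles the claim if $x$ is not safe. It also settles it if $R\le144$, since the right side is then at least $g_0$.

It remains to consider a point $x$ covered by a landmark $x'$. Let $b'\in B$ be nearest to $x$. The midpoint of $x'$ and $b'$ lies in $V$, and $\|x'-b'\|^2\ge R(x')\ge R$. The parallelogram law gives

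$$
\rho\le\tfrac12\|x-x'\|^2+\tfrac12\|x-b'\|^2-\tfrac14\|x'-b'\|^2\le\tfrac78R .
$$

Inserting this into (5) yields $R\le144$, a case already settled. ∎

The next lemma shows that the savings pay for all similarity inside the diffuse clusters.

**Lemma 4.** *The total saving $G=\sum_{x\in X_0}g(x)$ satisfies $G\ge8(n_0-Z_0)$ and $G\ge g_0\min(s,n_0)$.*

*Proof.* Landmarks in $X_0$ cover themselves and are therefore safe, which gives the second bound.

For the first, fix a diffuse cluster $C_l$ of size $\nu$, and let $S$ be its set of safe points. Every $x'\in C_l$ covers at most $|S|/r$ points of $C_l\setminus S$. Otherwise each of the $r$ greedy steps would have covered more than $|S|/r$ new points, all of which belong to $S$.

We bound $\nu^2\|c_l\|^2=\sum_{x,x'\in C_l}K(x,x')$. For every $x$, we have $\sum_{x'}K(x,x')=\nu\langle\psi(x),c_l\rangle\le\nu\sqrt\eta$. Pairs containing a safe point thus contribute at most $2\nu\sqrt\eta\,|S|$.

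The other pairs contribute at most twice as much as those among them with $R(x)\le R(x')$. Of the latter, at most $\nu|S|/r$ have $x'$ covering $x$, and each contributes at most one. Every remaining pair has $\|x-x'\|^2>\frac54R(x)$ and $R(x)>144$, so

$$K(x,x')\le e^{-5R(x)/4}=g(x)\,e^{10-3R(x)/16}\le e^{-17}g(x).$$

Adding these contributions and dividing by $\nu$ gives

$$
\nu\|c_l\|^2\le2\Big(\sqrt\eta+\frac1r\Big)|S|+2e^{-17}\sum_{x\in C_l\setminus S}g(x)\le\frac18\sum_{x\in C_l}g(x),
$$

because $\sqrt\eta$ and $1/r$ are at most $g_0/32$. By (1), the left side equals $\nu-\mathrm{cost}(C_l)$. Summing over the diffuse clusters finishes the proof. ∎

### D.4 The total cost

The cost of the returned clustering is at most its cost with any choice of centers. We use the shrunken centers $(1-\theta)\tilde c_l$, where $\theta=\eta n_0/(34n)\le\frac12$.

For $x\in X_1$, the triangle inequality and Lemma 2 give

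$$
\begin{aligned}
\|\psi(x)-(1-\theta)\hat c\|^2&\le\big(\sqrt{f(x)}+\theta\big)^2\le\Big(1+\frac\eta{16}\Big)f(x)+\frac{17\theta^2}\eta\\
&\le\Big(2-\frac\eta8\Big)f^\circ(x)+2\lambda_x\Delta^2+\frac{17\theta^2}\eta .
\end{aligned}
$$

For $x\in X_0$, convexity and Lemma 3 give

$$
\|\psi(x)-(1-\theta)\hat c\|^2\le(1-\theta)f(x)+\theta\le2-\theta-\tfrac12g(x)+2\lambda_x\Delta^2 .
$$

Put $F=\sum_{x\in X_1}f^\circ(x)$, so that $F\le(1+\eta/64)Z_1$ by (3). Lemmas 1, 2 and 3 bound the imputation error:

$$
2\sum_x\lambda_x\Delta^2\le2\delta\sum_x\lambda_x\rho\le48\delta F+64\delta G\le\frac\eta{16}F+\frac18G .
$$

We sum over all points and insert the value of $\theta$. We then apply the first bound of Lemma 4 to $G/4$ and the second to $G/8$:

$$
\begin{aligned}
\mathrm{cost}&\le\Big(2-\frac\eta{32}\Big)Z_1+2n_0-\frac38G-\frac{\eta\,n_0^2}{68n}\\
&\le2Z-\frac\eta{68}\Big(Z_1+\min(s,n_0)+\frac{n_0^2}n\Big).
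\end{aligned}
$$

Finally, $\min(s,n_0)+n_0^2/n\ge n_0\sqrt{s/n}$. For $n_0\le s$ this follows from $s\le n$, and otherwise from the AM–GM inequality. Since $n_0\ge Z_0$, the last bracket is at least $Z\sqrt{s/n}$. The theorem follows with $c=\frac\eta{68}\sqrt{\delta/20}$. ∎

## E Proof of Theorem 4

**The rule.** Choose $\phi_i$ with $\langle\phi_i(z),\phi_i(z')\rangle=\frac12K_i(z,z')$ on the observed values, and let $\phi=(\phi_i)_{i=1}^d$. Define

$$
\sigma_i(x,x')=\|\phi_i(x_i)-\phi_i(x_i')\|^2=1-K_i(x_i,x_i'),\qquad\sigma=\sum_i\sigma_i .
$$

Let $h(v)=-\ln(1-v)-v$ on $[0,1]$, with $h(1)=\infty$. This function is nonnegative, increasing and convex. We have

$$1-K\le\sigma,\qquad-\ln K=\sigma+\sum_ih(\sigma_i). \tag{6}$$

Put $L=\ln(1/\varepsilon)\ge2$. Let $V$ be the affine hull of the images of the medoids under $\phi$, and let $Q$ be the orthogonal projection onto its direction space. Let $\tau_i$ be the trace of the diagonal block of $Q$ belonging to feature $i$, so that $\sum_i\tau_i\le k$. Every $v$ with $Qv=v$ satisfies $v_j^2\le Q_{jj}\|v\|^2$. Hence

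$$\sigma_i(a,a')\le\tau_i\,\sigma(a,a')\qquad\text{for all medoids }a,a'. \tag{7}$$

Select the set $H=\{i:\tau_i>\varepsilon^4/(80L)\}$, which has size at most $80kL/\varepsilon^4$. Also apply Lemma 1 with $\delta=\varepsilon^3/L$ and $\lambda_x=\mathbf 1[K(x,a(x))\ge\varepsilon]$. In total, this selects at most $81kL/\varepsilon^4$ features. Assign $x$ to the first medoid $\hat a$ minimizing

$$S(b)=\|\hat y(x)-\phi(b)\|^2+\sum_{i\in H}h(\sigma_i(x,b)).$$

This rule depends only on the selected features.

**The cost of one point.** Fix $x$, and write $a=a(x)$, $\rho=\|\phi(x)-y(x)\|^2$ and $\Delta=\|\hat y(x)-y(x)\|$. We claim that

$$1-K(x,\hat a)\le(1+7\varepsilon)\big(1-K(x,a)\big)+2\lambda_x\Delta^2/\varepsilon^2 . \tag{8}$$

If $\lambda_x=0$, the right side is at least $(1+7\varepsilon)(1-\varepsilon)\ge1$. So let $\lambda_x=1$, and put $u=-\ln K(x,a)\le L$. For a medoid $b$, define

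$$T(b)=\sigma(x,b)+\sum_{i\in H}h(\sigma_i(x,b)).$$

By (6), $\rho\le T(a)\le u$. In particular $S(a)$ is finite, and hence so is $S(\hat a)$. We have $\sigma(x,b)=\rho+\|y(x)-\phi(b)\|^2$, so the triangle inequality shows that $\sqrt{T(b)}$ and $\sqrt{\rho+S(b)}$ differ by at most $\Delta$ for $b\in\{a,\hat a\}$. The choice of $\hat a$ then gives

$$\sqrt{T(\hat a)}\le\sqrt{T(a)}+2\Delta .$$

If $\Delta>\varepsilon\sqrt u$, then $1-K(x,\hat a)\le T(\hat a)\le(1/\varepsilon+2)^2\Delta^2\le2\Delta^2/\varepsilon^2$, and (8) holds.

If $\Delta\le\varepsilon\sqrt u$, then $T(\hat a)\le T(a)+5\varepsilon u$. Hence $\sigma(x,\hat a)\le\frac32u$, and $\sigma(a,\hat a)\le(1+\sqrt{3/2})^2u\le5L$. For $i\notin H$, (7) now gives $\sqrt{\sigma_i(a,\hat a)}\le\varepsilon^2/4$.

Write $\alpha_i=\sigma_i(x,a)$ and $\beta_i=\sigma_i(x,\hat a)$. Both lie in $[0,1]$ and their square roots differ by at most $\varepsilon^2/4$, so $\beta_i-\alpha_i\le\varepsilon^2/2$. Moreover $1-\alpha_i\ge K(x,a)\ge\varepsilon$, so $1-\beta_i\ge\varepsilon/2$. By convexity,

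$$h(\beta_i)-h(\alpha_i)\le(\beta_i-\alpha_i)\frac{\beta_i}{1-\beta_i}\le\varepsilon\beta_i .$$

Summing over $i\notin H$ and using (6), we obtain

$$-\ln K(x,\hat a)\le u+5\varepsilon u+\tfrac32\varepsilon u\le(1+7\varepsilon)u .$$

Concavity of $1-e^{-u}$ yields (8).

**The total cost.** If $\lambda_x=1$, then $\rho\le u\le(1+u)(1-e^{-u})\le\frac32L\,(1-K(x,a))$. Lemma 1 and (2) therefore give $\sum_x\lambda_x\Delta^2\le\frac32\varepsilon^3Z$. Using the medoids as centers and summing (8), the clustering costs at most

$$2\sum_x\big(1-K(x,\hat a)\big)\le2(1+7\varepsilon+3\varepsilon)Z .$$

This is the claimed bound. ∎

## F Proofs of Remark 1 and Theorem 5

In this appendix, $\phi$ is as in Definition 2. We write $\sigma_i(x,x')=\|\phi_i(x_i)-\phi_i(x'_i)\|^2$ and $\sigma=\sum_i\sigma_i$, so that $K=e^{-\sigma}$. Put $u_x=\sigma(x,a(x))$ and $\lambda_x=e^{-u_x}$.

**Lemma 5.** *If numbers $v_x\ge0$ satisfy $\sum_x\lambda_xv_x\le\beta\sum_x\lambda_xu_x$ for some $\beta\ge1$, then $\sum_x(1-e^{-v_x})\le\beta Z$.*

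*Proof.* Concavity gives $1-e^{-v_x}\le1-e^{-u_x}+\lambda_x(v_x-u_x)$. Sum over $x$, and use $\lambda_xu_x\le1-e^{-u_x}$ together with (2). ∎

### F.1 Proof of Remark 1

Apply Lemma 1, with the weights $\lambda_x$, to the affine hull of the images of the medoids. Assign $x$ to the first medoid $\hat a$ whose image is nearest to $\hat y(x)$. Pythagoras' theorem and the triangle inequality give

$$\sqrt{\sigma(x,\hat a)}\le\sqrt{u_x}+2\|\hat y(x)-y(x)\| .$$

We also have $\|\phi(x)-y(x)\|^2\le u_x$. By Minkowski's inequality and Lemma 1, the numbers $v_x=\sigma(x,\hat a)$ satisfy the hypothesis of Lemma 5 with $\beta=(1+2\sqrt\delta)^2$. With the medoids as centers, the cost is at most $2\beta Z$. ∎

### F.2 Proof of Theorem 5

We use the theorem of de Carli Silva et al. (2016). Given positive semidefinite $N\times N$ matrices $M_1,\dots,M_d$ with sum $M$, one can find in deterministic polynomial time weights $w\ge0$ with $O(N)$ nonzero entries such that $M\preceq\sum_iw_iM_i\preceq2M$.

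Let $M_i$ be block diagonal with two blocks. The first is the Gram matrix of the medoids under $\phi_i$. The second is the scalar $\sum_x\lambda_x\sigma_i(x,a(x))$. Thus $N\le k+1$. Write $\sigma_w=\sum_iw_i\sigma_i$, so that $K_w=e^{-\sigma_w}$.

The first block gives $\sigma\le\sigma_w\le2\sigma$ on pairs of medoids, and hence $1-K\le1-K_w\le2(1-K)$ on these pairs. Let $\mathrm{cost}^\circ$ and $\mathrm{cost}_w^\circ$ be the costs of $\mathcal P$ after every point is moved to its medoid. By (1),

$$\mathrm{cost}^\circ\le\mathrm{cost}_w^\circ\le2\,\mathrm{cost}^\circ .$$

The second block and Lemma 5 give $\sum_x(1-K_w(x,a(x)))\le2Z$. Moving the points to their medoids therefore has total squared displacement at most $4Z$ in the feature space of $K_w$. For $K$, it is at most $2Z$, by (2).

For a fixed partition, the square root of the cost is the norm of an orthogonal projection of the list of feature vectors. It is therefore 1-Lipschitz, and

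$$
\big|\sqrt{\mathrm{cost}}-\sqrt{\mathrm{cost}^\circ}\big|\le\sqrt{2Z},\qquad\big|\sqrt{\mathrm{cost}_w}-\sqrt{\mathrm{cost}_w^\circ}\big|\le2\sqrt Z .
$$

Combining the last two displays gives

$$
\sqrt{\mathrm{cost}}\le\sqrt{\mathrm{cost}_w}+(2+\sqrt2)\sqrt Z,\qquad\sqrt{\mathrm{cost}_w}\le\sqrt{2\,\mathrm{cost}}+4\sqrt Z .
$$

Squaring proves both inequalities of the theorem. The reference clustering has $\mathrm{cost}_w\le36Z$. An $\alpha$-approximation for $K_w$ therefore has true cost at most $72\alpha Z+24Z\le96\alpha Z$. ∎
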